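# How far is a data matrix from a checkerboard? The sharp exponent for two balanced biclusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biclustering is consistent if every feature and every sample has its largest average on its own bicluster. Not every data set admits such a pattern, and we ask how much the data must be changed before one appears. Consider $m\times n$ matrices, $m\ge n$, with entries in $[0,1]$, and two biclusters, each containing at least a fixed fraction of the features and of the samples. We show that the total change needed in the worst case is $m\,n^{1/4+o(1)}$. The upper bound $O(mn^{1/4})$ holds for any fixed prime power number of biclusters. It comes from applying the Borsuk–Ulam theorem to whole trajectories of the usual alternating heuristic. The matching lower bound for two biclusters rests on a new construction of zonotopes. For $n\times n$ matrices we also show that, for every $\delta>0$, it is $NP$-hard under randomized reductions to tell distance $0$ from distance $n^{5/4-\delta}$. The exponent of this gap is optimal.

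*Keywords: consistent biclustering, Borsuk–Ulam theorem, zonotopes, hardness of approximation*

## 1 Introduction

Consider a data matrix $A=(a_{ij})_{m\times n}$ whose rows are features and whose columns are samples. Throughout, the data are scaled so that $0\le a_{ij}\le1$. We also assume that $m\ge n$, as is usual for microarrays.

**Definition 1** *A biclustering $\mathcal B$ with $r$ biclusters consists of a partition $\mathcal S_1,\dots,\mathcal S_r$ of the samples and a partition $\mathcal F_1,\dots,\mathcal F_r$ of the features into nonempty sets. It is $\alpha$-balanced if $|\mathcal S_k|\ge\alpha n$ and $|\mathcal F_k|\ge\alpha m$ for all $k$. It is equitable if, in each of the two partitions, the sizes differ by at most one.*

Busygin, Prokopyev and Pardalos [2] call $\mathcal B$ *consistent* if each feature of $\mathcal F_k$ has its largest average on $\mathcal S_k$, and each sample of $\mathcal S_k$ has its largest average on $\mathcal F_k$. Trapp, Prokopyev and Busygin [17] search for such checkerboard patterns without supervision, using fractional 0–1 programming and a heuristic that reassigns features and samples in turn. They point out that the criterion is strict, that a data set may fail to meet it, and that the heuristic may cycle.

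This leaves open how strict the criterion is. We measure it by the least total change $\sum_{i,j}|a_{ij}-a'_{ij}|$ after which the data have a consistent balanced biclustering. A random equitable biclustering can be made consistent at cost $O(m\sqrt n)$. For two $\alpha$-balanced biclusters, with $\alpha\in(0,1/2)$ fixed, we prove that the worst-case cost is

$$m\,n^{1/4+o(1)}.$$

Thus an average change of order $n^{-3/4}$ per entry always suffices, and the exponent $3/4$ cannot be increased. The same exponent describes the smallest attainable mean violation of the consistency inequalities. Our upper bound extends to every fixed prime power $r$. The lower bound is for $r=2$, and its matrices have real entries rather than 0–1 entries.

Section 2 reviews related work, and Section 3 defines the distance and states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 shows that the trivial estimate of the distance is essentially the best that can be computed efficiently, unless $NP\subseteq BPP$. Section 7 lists some open questions.

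## 2 Related Work

Consistent biclustering was introduced in [2], where it was shown to imply separation of the clusters by convex cones. Supervised feature selection under this criterion is $NP$-hard [8]. So is finding the largest consistently biclustered submatrix that respects a partial classification [17]. These results do not say how close an arbitrary matrix is to a consistent one.

Similar questions have been asked for graphs. Bollobás and Scott [1] conjectured that every graph has a bisection in which each vertex $v$ has at least $(\deg v-1)/2$ neighbors on the other side. Ji, Ma, Yan and Yu [7] gave counterexamples, and Ma and Wu [10] proved general bounds with $(1/4-o(1))\deg v$ neighbors on either prescribed side. Random graphs are treated in [4, 12]. For balanced partitions of arbitrary graphs into a fixed number of parts, Li, Micha, Nikolov and Shah [9] obtain an error of $O(\sqrt n)$ per vertex from discrepancy theory [15]. Discrepancy methods make all the competing averages nearly equal. In our setting they give the bound $O(m\sqrt n)$.

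Several ideas below are borrowed. The topological tool is due to Özaydin [13] and Volovikov [18]. We play the dimension of a family against a slowly changing energy, in the spirit of Lusternik–Schnirelmann theory and of its use by Marques and Neves [11]. The lower bound uses the Gaussian embedding of $\ell_2$ into $\ell_1$ [5], in a form familiar from one-bit compressed sensing [14]. The use of set splitting in Section 6 follows Charikar, Newman and Nikolov [3].

## 3 Distance to Consistent Biclustering

Write $\bar a(i,\mathcal S_k)$ for the average of row $i$ over $\mathcal S_k$, and $\bar a(\mathcal F_k,j)$ for the average of column $j$ over $\mathcal F_k$.

**Definition 2** *A biclustering is consistent for $A$ if, for all $k\ne l$,*
$$\bar a(i,\mathcal S_k)>\bar a(i,\mathcal S_l)\ \ \forall i\in\mathcal F_k,\qquad \bar a(\mathcal F_k,j)>\bar a(\mathcal F_l,j)\ \ \forall j\in\mathcal S_k. \tag{1}$$

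**Definition 3** *Let $\operatorname{dist}(A,\mathcal B)$ be the infimum of $\sum_{i,j}|a_{ij}-a'_{ij}|$ over the real matrices $A'$ for which $\mathcal B$ is consistent. Let $\Delta_\alpha(A)$ be the minimum of $\operatorname{dist}(A,\mathcal B)$ over the $\alpha$-balanced biclusterings with two biclusters.*

Some restriction on the sizes is needed. A bicluster with one feature and one sample can always be created, at cost at most $m+n$, by rewriting one row and one column.

For $i\in\mathcal F_k$ and $j\in\mathcal S_k$, the violations of (1) are
$$v_i=\max_l\bar a(i,\mathcal S_l)-\bar a(i,\mathcal S_k),\qquad v'_j=\max_l\bar a(\mathcal F_l,j)-\bar a(\mathcal F_k,j).$$
The *mean violation* is $V(A,\mathcal B)=\frac1m\sum_iv_i+\frac1n\sum_jv'_j$.

**Lemma 1** *We have $\operatorname{dist}(A,\mathcal B)\le mn\,V(A,\mathcal B)$. If $\mathcal B$ is $\alpha$-balanced, then also $\operatorname{dist}(A,\mathcal B)\ge\frac\alpha2\,mn\,V(A,\mathcal B)$.*

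**Proof.** For any $\varepsilon>0$, adding $v_i+v'_j+\varepsilon$ to each entry $(i,j)$ inside a bicluster makes $\mathcal B$ consistent. This gives the first bound. If $\mathcal B$ is $\alpha$-balanced and consistent for $A'$, then $v_i\le\frac1{\alpha n}\sum_j|a_{ij}-a'_{ij}|$, and similarly for $v'_j$. Summation gives the second bound. ■

Our main result is the following.

**Theorem 1** *Fix $\alpha\in(0,1/2)$ and $\delta>0$. For all sufficiently large $n$ and all $m\ge n$,*
$$m\,n^{1/4-\delta}\ \le\ \max_{A\in[0,1]^{m\times n}}\Delta_\alpha(A)\ \le\ C\,m\,n^{1/4},$$
*where $C$ is an absolute constant.*

By Lemma 1, this follows from Theorems 2 and 3 below. From now on, $|\cdot|$ denotes the Euclidean norm of a vector, and $\langle\cdot,\cdot\rangle$ denotes the entrywise inner product of vectors or matrices.

## 4 Upper Bound via the Alternating Heuristic

**Theorem 2** *Let $r$ be a prime power and $m\ge n\ge r$. Every $A\in[0,1]^{m\times n}$ has an equitable biclustering $\mathcal B$ with $r$ biclusters such that $V(A,\mathcal B)=O(r^2n^{-3/4})$.*

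The heuristic of [17] compares averages. When the clusters have equal sizes this is the same as comparing sums, and then no step decreases the sum of the entries inside the biclusters. We will find one run of a soft version of the heuristic in which the sizes stay equal for about $\sqrt n$ steps, while this sum gains little in total. At some step of that run, the biclustering is nearly consistent.

### 4.1 Soft Reassignment

Let $r=p^a$, and identify the $r$ cluster labels with the group $G=(\mathbb Z/p)^a$. By translation, $G$ permutes the coordinates of $\mathbb R^r$ and the columns of any matrix with $r$ columns. Let $X_D$ be the join of $D+1$ copies of $G$. It is a $D$-dimensional simplicial complex on which $G$ acts freely. A map is *equivariant* if it commutes with the action of $G$.

**Proposition 1** ([13, 18]) *Let $D=q(r-1)$. For any $q$ continuous equivariant maps $X_D\to\mathbb R^r$, there is a point at which each of the maps has all its $r$ coordinates equal.*

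For $r=2$ the space $X_D$ is a sphere, and this is the Borsuk–Ulam theorem.

A *soft assignment* is a nonnegative matrix with $r$ columns whose rows sum to 1. A row is *fractional* if it is not a 0–1 vector. For a matrix $C$, put $\mu(C)=\sum_i\max_kC_{ik}$.

**Lemma 2** *Let $C:X_D\to\mathbb R^{N\times r}$ be continuous and equivariant. There is a continuous equivariant map $Y$ from $X_D$ to the $N\times r$ soft assignments such that, at every point, $Y$ has at most $D$ fractional rows and $\langle Y,C\rangle\ge\mu(C)-1$.*

**Proof.** Let $\varepsilon=1/(3N)$. Take a fine iterated barycentric subdivision of $X_D$. The vertices of any one simplex lie in different orbits. Perturb the value of $C$ slightly at one vertex of each orbit, extend equivariantly, and interpolate linearly. This gives an equivariant map $\tilde C$ whose entries are within $\varepsilon$ of those of $C$.

Fix a simplex, $D+1$ distinct rows, and two labels for each of these rows. Evaluate the $D+1$ differences between the chosen entries at the vertices of the simplex. We obtain a matrix with $D+1$ rows and at most $D+1$ columns, whose entries can be varied independently by the perturbation. For a generic perturbation, all such matrices have trivial kernel. Hence, at each point of $X_D$, at most $D$ rows of $\tilde C$ contain a tie.

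By compactness there is $\tau\in(0,\varepsilon)$ such that, at each point, the two largest entries differ by at least $\tau$ in all but at most $D$ rows. In each row $i$, take $Y_{ik}$ proportional to
$$\max\{0,\ \tilde C_{ik}-\max_l\tilde C_{il}+\tau\}.$$
At most $D$ rows are fractional. Each row uses only labels whose entry in $C$ is within $3\varepsilon$ of the row maximum. ■

### 4.2 Proof of Theorem 2

For soft assignments $F$ of the features and $S$ of the samples, let
$$\Psi(F,S)=\big(\mu(AS)-\langle F,AS\rangle\big)+\big(\mu(A^{\top}F)-\langle S,A^{\top}F\rangle\big).$$
Both terms are nonnegative, and the two inner products are equal. Put
$$k=\lceil\sqrt n\rceil,\qquad T=2k,\qquad D=(T+1+k)(r-1).$$
Let $A_t=A$ for even $t$ and $A_t=A^{\top}$ for odd $t$. We define maps $Y_0,\dots,Y_T$ on $X_D$ as follows.

**Procedure 1**

1. *Obtain a soft assignment $Y_0$ of the samples from Lemma 2 with $C=0$.*
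2. *For $t=1,\dots,T$, obtain $Y_t$ from Lemma 2 with $C=A_{t-1}Y_{t-1}$.*

Let $w_1,\dots,w_k$ be orthonormal right singular vectors of $A$ for its $k$ largest singular values. Apply Proposition 1 to the $T+1+k$ maps $\mathbf 1^{\top}Y_t$ and $w_l^{\top}Y_T$, and work at the point that it provides. There every $Y_t$ has equal column sums.

Let $Y^\circ$ be $Y_T$ with $1/r$ subtracted from each entry. The coordinates of $w_l^{\top}Y^\circ$ are equal and sum to zero, so $w_l^{\top}Y^\circ=0$. The squared singular values of $A$ sum to at most $mn$, so those after the $k$-th are at most $mn/k$. In the Frobenius norm, $\|Y^\circ\|_F\le\sqrt n$, and therefore $\|AY^\circ\|_F\le n\sqrt{m/k}$.

Put $\mu_t=\mu(A_tY_t)$ and $\Sigma=\frac1r\sum_{i,j}a_{ij}$. Then
$$\mu_0\ge\Sigma,\qquad \mu_T\le\Sigma+\sqrt m\,\|AY^\circ\|_F\le\Sigma+\frac{mn}{\sqrt k}. \tag{2}$$
The consecutive iterates $Y_{t-1}$ and $Y_t$ form a pair $(F,S)$ with
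$$\Psi(F,S)=\mu_{t-1}+\mu_t-2\langle Y_t,A_{t-1}Y_{t-1}\rangle\le\mu_t-\mu_{t-1}+2 .$$
Sum over $t$ and use (2). One of these pairs satisfies
$$\Psi(F,S)\le\frac{mn}{T\sqrt k}+2=O(mn^{1/4}). \tag{3}$$

Now round every fractional row of $F$ and $S$ independently, using its entries as probabilities. Call the results $F'$ and $S'$. We have $\mathbb E\langle F',AS'\rangle=\langle F,AS\rangle$. Each row of $A(S'-S)$ and of $A^{\top}(F'-F)$ has expected squared norm at most $D$. Hence
$$\mathbb E\,\Psi(F',S')\le\Psi(F,S)+(m+n)\sqrt D .$$
In each partition, the expected total deviation of the cluster sizes from equality is at most $\sqrt{rD}$. So an expected $O(\sqrt{rD}+r)$ reassignments make both partitions equitable, and each reassignment changes $\Psi$ by at most $3m$. Since $D=O(r\sqrt n)$, some equitable biclustering has $\Psi=O(rmn^{1/4})$.

For an equitable biclustering, $\bar a(i,\mathcal S_l)$ differs from $\frac rn(AS)_{il}$ by at most $r/n$. The analogous statement holds for columns. Thus
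$$V\le\frac{r\Psi}{mn}+\frac{4r}n=O(r^2n^{-3/4}).\qquad\blacksquare$$

## 5 Lower Bound

**Theorem 3** *Fix $\alpha\in(0,1/2)$ and $\delta>0$. For all sufficiently large $n$ and all $m\ge n$, there is $A\in[0,1]^{m\times n}$ such that every $\alpha$-balanced biclustering $\mathcal B$ with two biclusters has $V(A,\mathcal B)\ge n^{-3/4-\delta}$.*

The columns of our matrix will be vectors in dimension $d\approx\sqrt n$. A parity condition prevents the two sample centroids from nearly coinciding, and Gaussian rows detect the direction of their difference. The column vectors are arranged so that any nearly self-consistent direction forces one designated group of columns to take sides. Most rows depend on that group alone. They then all prefer the same cluster, which a balanced biclustering cannot grant.

For a matrix $L$ with columns $\ell_1,\dots,\ell_M\in\mathbb R^d$, a vector $z\in[-1,1]^M$ and a vector $u\in\mathbb R^d$, define the *regret*
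$$\operatorname{Reg}(u,z)=\sum_j\big(|\langle\ell_j,u\rangle|-z_j\langle\ell_j,u\rangle\big)=\max_{z'\in[-1,1]^M}\langle u,Lz'-Lz\rangle .$$
It vanishes exactly when $Lz$ is a farthest point of the zonotope $L[-1,1]^M$ in direction $u$. The main step is the following statement.

**Proposition 2** *For every $\delta>0$ there is $C_\delta$ with the following property. For every sufficiently large $d_0$ there are $d\in[d_0,C_\delta d_0]$, $M\le C_\delta d$ and vectors $\ell_1,\dots,\ell_M\in16\mathbb Z^d$, computable in time polynomial in $d_0$, such that for all $z\in[-1,1]^M$:*

*(a) $|\ell_j|\le d^\delta$ for all $j$, and $|Lz|\le d^{1/2+\delta}$;*

*(b) if $|z_1|\le0.9$ and $|u-Lz|\le1$, then $\operatorname{Reg}(u,z)\ge\min\{1,|u|\}$.*

We build these vectors from a tree of identical gates, each of which reports whether any of its $b$ inputs is nonzero. A gate may be enormous as a function of $b$. What matters is that passing through it loses only a power of $\log b$ in scale.

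### 5.1 A Polytope That Detects Nonzero Inputs

Fix $b\ge2$, and set
$$\gamma=\frac1{\big\lceil\sqrt{80(6+\ln b)}\,\big\rceil},\qquad\rho=\frac\gamma8,\qquad\lambda_s=16\gamma^2\Big(5+\sum_{l=s}^{b-1}\frac1l\Big)\quad(1\le s\le b).$$
Then $80\gamma^2\le\lambda_s\le1/5$ and $\lambda_s-\lambda_{s+1}=16\gamma^2/s$.

For a nonzero $\eta\in\{-1,0,1\}^b$ with $s$ nonzero entries, let $q_\eta=(\lambda_s\eta,\ \gamma\eta_*)\in\mathbb R^{b+1}$, where $\eta_*$ is the first nonzero entry of $\eta$. Let $P$ be the convex hull of all the points $q_\eta$ and the two points $(0,\pm\gamma)$. We call these the *defining points* of $P$. The polytope $P$ is rational, full-dimensional and symmetric about the origin.

**Lemma 3** *Let $\xi\in\mathbb R^b$ be nonzero, with every nonzero entry of absolute value in $[1/2,2]$, and let $|\beta|\le\gamma$. The value of $\langle(\xi,\beta),\cdot\rangle$ at $q_{\operatorname{sign}\xi}$ exceeds its value at every other defining point by at least $6\gamma^2$.*

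**Proof.** The last coordinate affects any difference of values by at most $2\gamma^2$. It therefore suffices to find a gap of $8\gamma^2$ when $\beta=0$.

Let $\xi$ have $s$ nonzero entries, and let $X_l$ be the sum of its $l$ largest absolute values. The value at $q_{\operatorname{sign}\xi}$ is $\lambda_sX_s\ge40\gamma^2$, which settles the points $(0,\pm\gamma)$. Now let $\eta\ne\operatorname{sign}\xi$ have $s'$ nonzero entries.

If $s'>s$, the gap is at least $(\lambda_s-\lambda_{s+1})X_s\ge8\gamma^2$. If $s'=s$, it is at least $\lambda_s/2$. If $s'<s$, the value at $q_\eta$ is at most $\lambda_{s'}X_{s'}$, and for $1\le l<s$ we have
$$\lambda_{l+1}X_{l+1}-\lambda_lX_l\ge\frac{\lambda_{l+1}}2-\frac{16\gamma^2}{l}\cdot2l\ge8\gamma^2.\qquad\blacksquare$$

### 5.2 The Gate

We need a zonotope, so we realize $P$ as a section of one. Write $P=\{q:\Phi q\in[-1,1]^k\}$, where $\Phi$ is a rational $k\times(b+1)$ matrix of rank $b+1$. Repeating a row if necessary, assume that $k>b+1$. Let $K$ be a rational $(k-b-1)\times k$ matrix whose kernel is the range of $\Phi$. The polytope $Z=K[-1,1]^k$ contains a ball of some radius $2c_0>0$ about the origin. We write $\varphi_Z(w)=\max_{y\in Z}\langle w,y\rangle$, and define $\varphi_P$ likewise.

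Let
$$Z_0=\{y\in Z:\ y\ne0,\ \varphi_Z(y)=|y|^2\}.$$
Each $y\in Z_0$ is the point of least norm in the face of $Z$ that it exposes. Hence $Z_0$ is finite.

Choose a rational left inverse $\Pi$ of $\Phi$, and write $\Pi t=(f(t),o(t))\in\mathbb R^b\times\mathbb R$. Adding a linear function of $Kt$ to $o(t)$ preserves $\Pi\Phi=I$. We add a large multiple of a rational linear function that vanishes nowhere on $Z_0$. This ensures that
$$|o(t)|\ge2\quad\text{whenever } t\in[-1,1]^k\text{ and }Kt\in Z_0. \tag{4}$$

Finally, let $R\ge100$ be an integer, sufficiently large in terms of $b$. The *gate* consists of the $k+1$ columns of the linear map
$$(t,s)\ \mapsto\ \big(f(t),\ \ o(t)+\tfrac\gamma4s,\ \ RKt,\ \ \rho s\big)\in\mathbb R^b\times\mathbb R\times\mathbb R^{k-b-1}\times\mathbb R .$$
The first $b$ coordinates are its inputs, the last is its output, and the others are internal.

**Lemma 4** *Let $t\in[-1,1]^k$, $|s|\le0.9$ and $u=(\xi,\beta,w,\zeta)$. Let $\kappa$ be the regret of the gate at $u$ with coefficients $(t,s)$. Suppose that*
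$$\kappa\le\tfrac1R,\quad\big|\beta-o(t)-\tfrac\gamma4s\big|\le\tfrac1R,\quad|w-RKt|\le\tfrac1R,\quad\|\xi-f(t)\|_\infty\le\tfrac54,\quad|\zeta|\le2\rho .$$
*Then:*

*(a) $\|f(t)\|_\infty\le1/4$;*

*(b) if $\sum_{j:\,|\xi_j|<1/2}|\xi_j|\le1/R$, then $\|\xi\|_\infty<1/2$;*

*(c) $|\beta|+|w|+|\zeta|/\rho\le13\rho^{-2}(\|\xi\|_1+\kappa)$.*

**Proof.** In this proof the constants in $O(\cdot)$ depend on $b$ but not on $R$.

Since $|s|\le0.9$, the regret of the last vector of the gate gives
$$\big|\tfrac\gamma4\beta+\rho\zeta\big|\le10\kappa. \tag{5}$$
As $\rho|\zeta|\le\gamma^2/32$, we get $|\beta|\le\gamma/8+O(1/R)$. Consequently
$$|o(t)|\le\gamma/2. \tag{6}$$

The regret of the other vectors gives, for every $t'\in[-1,1]^k$,
$$\langle(\xi,\beta),\Pi(t'-t)\rangle+R\langle w,K(t'-t)\rangle\le\kappa. \tag{7}$$
Put $E=\kappa+\|\xi\|_1+|\beta|$, and note that $E=O(1)$. By (7),
$$\varphi_Z(w)-\langle w,Kt\rangle=O(E/R). \tag{8}$$
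Divide by $R$ and use $w/R=Kt+O(R^{-2})$. This shows that $\varphi_Z(Kt)-|Kt|^2=O(R^{-2})$.

By (4), this continuous nonnegative function of $t$ has no zero on the compact subset of the cube where $|Kt|\ge c_0$ and $|o(t)|\le1$. For large $R$, (6) therefore forces $|Kt|<c_0$. The left side of (8) is then at least $c_0|w|$, so
$$|w|=O(E/R),\qquad|RKt|=O(1/R). \tag{9}$$

The vector $t-\Phi\Pi t$ vanishes when $Kt=0$, so it is a linear function of $Kt$. By (9), $\Pi t$ lies within $O(1/R)$ of some point $q\in P$. Since $\lambda_1\le1/5$, part (a) follows.

Next let $t'$ range over $\Phi P$ in (7). Then $Kt'=0$. Since $|RKt|\le1$, we obtain
$$\varphi_P(\xi,\beta)-\langle(\xi,\beta),\Pi t\rangle\le\kappa+|w|. \tag{10}$$

For (b), let $\xi^0$ be $\xi$ with its entries of absolute value below $1/2$ replaced by zero. Then $\|\xi-\xi^0\|_1\le1/R$, and $\|\xi^0\|_\infty\le3/2$ by (a). By (9) and (10), $q$ maximizes $\langle(\xi^0,\beta),\cdot\rangle$ on $P$ up to $O(1/R)$.

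Suppose that $\xi^0\ne0$, and write $q$ as a convex combination of the defining points. By Lemma 3, all but $O(1/R)$ of the weight lies on $q_{\operatorname{sign}\xi^0}$. Then $|o(t)|=\gamma+O(1/R)$, contrary to (6). This proves (b).

For (c), put $\Theta=\|\xi\|_1+\kappa$. Since $(0,\pm\gamma)\in P$, we have $\varphi_P(\xi,\beta)\ge\gamma|\beta|$. By (10), (a) and (6),
$$\tfrac\gamma2|\beta|\le\Theta+|w| .$$
For large $R$, (9) gives $|w|\le\frac\gamma4(\Theta+|\beta|)$. Hence $\frac\gamma4|\beta|\le2\Theta$, so that $|\beta|\le\Theta/\rho$ and $|w|\le3\Theta$. Now (5) gives $|\zeta|/\rho\le12\Theta/\rho^2$. Adding the three bounds proves (c). ■

### 5.3 Proof of Proposition 2

Take the complete $b$-ary tree of height $H$, with the leaves at height 0. Every node $v$ has a *signal coordinate*, also denoted by $v$. A leaf contributes one vector, the unit vector of its signal coordinate. A node of height $h\ge1$ contributes a copy of the gate multiplied by $\rho^{h-1}$. The inputs of this copy are the signal coordinates of the children, its output is the signal coordinate of the node, and its internal coordinates are new.

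Let $L$ consist of all these vectors. Given $z$, let $s_v$ be the coefficient of the leaf vector, or of the last gate vector, at $v$. Order the vectors so that $z_1=s_{\rm root}$. For $v$ of height $h$,
$$(Lz)_v=\rho^h(s_v+f_v),$$
where $f_v$ is the entry of $f(t)$ that corresponds to $v$ in the gate of its parent, and $f_{\rm root}=0$.

Put $\Lambda=14\rho^{-2}$ and $\varepsilon=\rho^{2H}/(10R\Lambda^H)$. Suppose that
$$|u-Lz|\le\varepsilon,\qquad\operatorname{Reg}(u,z)\le\varepsilon .$$
For $v$ of height $h$ let $U_v=u_v/\rho^h$, so that $|U_v-s_v-f_v|\le1/R$.

If $h\ge1$, restrict $u$ to the coordinates of the gate at $v$ and divide by $\rho^{h-1}$. This gives a vector $(\xi,\beta,w,\zeta)$ in which $\xi$ lists the values $U_c$ of the children and $\zeta=\rho U_v$. Let $\kappa_v$ be the regret of the unscaled gate at this vector. For a leaf, let $\kappa_v=|U_v|-s_vU_v$. Then
$$\sum_v\kappa_v\le\rho^{-2H}\operatorname{Reg}(u,z)\le\frac1{10R\Lambda^H}. \tag{11}$$

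Give a leaf the mass $|U_v|$, and any other node the mass $|U_v|+|\beta|+|w|$. Let $\mathcal M_v$ be the total mass of the subtree rooted at $v$, and let $\mathcal K_v$ be the sum of the numbers $\kappa$ over that subtree. We claim that, for $v$ of height $h$,
$$|s_v|\le0.9\ \text{ and }\ |f_v|\le\tfrac14\quad\Longrightarrow\quad\mathcal M_v\le10\Lambda^h\mathcal K_v. \tag{12}$$

For a leaf this holds because $\kappa_v\ge0.1|U_v|$. Let $h\ge1$. The hypotheses of Lemma 4 hold at $v$: we have (11), the rescaled errors are at most $1/R$, each child has $|U_c-f_c|\le1+1/R$, and $|U_v|\le2$.

By Lemma 4(a), every child has $|f_c|\le1/4$. A child with $|s_c|>0.9$ then has $|U_c|\ge1/2$. So the induction hypothesis applies to every child with $|U_c|<1/2$. By (11), the values $|U_c|$ of these children sum to at most $1/R$. Lemma 4(b) shows that all the children are of this kind. By Lemma 4(c),
$$\mathcal M_v\le\sum_c\mathcal M_c+13\rho^{-2}\Big(\sum_c\mathcal M_c+\kappa_v\Big)\le\Lambda\Big(\sum_c\mathcal M_c+\kappa_v\Big)\le10\Lambda^h\mathcal K_v .$$
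This proves (12).

If $|z_1|\le0.9$, then (11) and (12) give $|u|\le\mathcal M_{\rm root}\le\operatorname{Reg}(u,z)/\varepsilon$. Dropping the assumption on the regret, we have shown that
$$|z_1|\le0.9\ \text{ and }\ |u-Lz|\le\varepsilon\quad\Longrightarrow\quad\operatorname{Reg}(u,z)\ge\varepsilon\min\{1,|u|\}. \tag{13}$$

Let $Q_0$ be a common denominator of the entries of the gate, and multiply all vectors by $Q=16Q_0/\varepsilon$. Since $1/\rho$ is an integer, the new vectors lie in $16\mathbb Z^d$. Multiplying both $L$ and $u$ by $Q$ multiplies the regret by $Q^2$. As $Q\varepsilon\ge1$, (13) gives part (b).

Both $d$ and $M$ lie between $b^H$ and $O_b(b^H)$, so $H$ can be chosen to suit $d_0$. Moreover $Q=O_b\big((14\rho^{-4})^H\big)$, where $\rho^{-4}=O(\log^2b)$. Choose $b$ so large that $14\rho^{-4}\le b^{\delta/2}$. Then every entry of $L$ is $O_b(d^{\delta/2})$. Each row and each column of $L$ has $O_b(1)$ nonzero entries, so part (a) holds for large $d$. The gate depends only on $\delta$, so the construction takes polynomial time. ■

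### 5.4 Gaussian Features

From now on, fix $\delta\in(0,1/10]$. Let $d$ and $L$ be as in Proposition 2, with $d$ large. Put
$$\theta=\sqrt{2/\pi},\qquad\nu=2\lceil d^{2+3\delta}\rceil,\qquad\eta_0=\tfrac1{20}\,d^{-1/2-\delta}.$$
Let $g_1,\dots,g_\nu$ be independent standard Gaussian vectors in $\mathbb R^d$.

**Lemma 5** *With probability $1-o(1)$, the following holds for every unit vector $e$, every $\eta\in[\eta_0,1]$ and every $\chi\in[-1,1]^\nu$. If*
$$\frac1\nu\sum_i\big(|\langle g_i,e\rangle|-\chi_i\langle g_i,e\rangle\big)\le\eta^2, \tag{14}$$
*then $\hat g=\frac1\nu\sum_i\chi_ig_i$ satisfies $|\hat g-\theta e|\le2\eta$. This remains true if each coordinate of each $g_i$ is changed by at most $d^{-4}$.*

**Proof.** For unit vectors $e$ and $e'$, let
$$\Gamma(e,e',\eta)=\frac1\nu\sum_i\frac{|\langle g_i,e+\eta e'\rangle|-|\langle g_i,e\rangle|}{\eta}.$$
Its expectation is $\theta(|e+\eta e'|-1)/\eta\le\theta\langle e,e'\rangle+\eta/2$. Each summand is bounded in absolute value by $|\langle g_i,e'\rangle|$, so it is subgaussian with an absolute constant. Hence $\Gamma$ exceeds its expectation by $\eta_0/4$ with probability $\exp(-\Omega(\nu\eta_0^2))=\exp(-\Omega(d^{1+\delta}))$.

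The triples $(e,e',\eta)$ have a $d^{-4}$-net of size $\exp(O(d\log d))$, over which we take a union bound. With probability $1-o(1)$ we also have $|g_i|\le2\sqrt d$ for all $i$. Then $\Gamma$ is $O(\sqrt d/\eta_0^2)$-Lipschitz in the triple. Passing from the net to all triples changes $\Gamma$ by $o(\eta_0)$, and so does the permitted change of the $g_i$. Thus $\Gamma\le\theta\langle e,e'\rangle+\eta$ everywhere.

Now (14) gives, for every unit vector $e'$,
$$\langle\hat g,e'\rangle=\frac{\langle\hat g,e+\eta e'\rangle-\langle\hat g,e\rangle}\eta\le\Gamma(e,e',\eta)+\eta\le\langle\theta e,e'\rangle+2\eta.\qquad\blacksquare$$

### 5.5 The Data Matrix

The construction has one more ingredient, which we leave adjustable for use in Section 6. A *seed* is a list of at most $2d$ integer vectors $\sigma_a\in\mathbb Z^d$, each of norm at most $d^\delta$, whose absolute values sum to at most 8 in every coordinate. Given $\alpha$, we call it *$c_1$-unsplittable* if
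$$\Big|\sum_a(y_a-\tau)\sigma_a\Big|\ge c_1\sqrt d\qquad\text{for all }y_a\in\{-1,1\}\text{ and }|\tau|\le1-2\alpha. \tag{15}$$

Let $m\ge n\ge d^{2+4\delta}$. We define an $m\times n$ matrix $B$ as follows.

- *Columns.* Each column carries a vector of $\mathbb R^d$. For each $j\le M$, a block of $2d$ columns carries $\ell_j$ and another block of $2d$ columns carries $-\ell_j$. Each seed vector is carried by one column. This uses $O(d^2)$ columns, and the rest carry the zero vector.
- *Gaussian rows.* Each of the $2\nu$ vectors $\pm g_i$ is carried by $\lfloor\alpha m/(4\nu)\rfloor$ rows. The number $m_0$ of these rows lies in $[\alpha m/4,\alpha m/2]$. Their entries are the inner products of the row vector with the column vectors.
- *Uniform rows.* Every other row has the entry $\omega=\alpha d^{-1/2-\delta}/100$ on the block of $\ell_1$, the entry $-\omega$ on the block of $-\ell_1$, and zeros elsewhere.

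Put $a_{ij}=\frac12+B_{ij}/(2d^{2\delta})$. The Gaussian rows contain only polynomially many (in $d$) distinct entries, each of standard deviation at most $d^\delta$. So $A\in[0,1]^{m\times n}$ with probability $1-o(1)$.

**Proposition 3** *Suppose that the seed is $c_1$-unsplittable and that the conclusion of Lemma 5 holds. Then every $\alpha$-balanced biclustering $\mathcal B$ with two biclusters has $V(A,\mathcal B)\ge c\,d^{1/2-3\delta}/n$, where $c>0$ depends only on $\alpha$ and $c_1$.*

**Proof.** Encode $\mathcal B$ by $x\in\{-1,1\}^m$ and $y\in\{-1,1\}^n$, with $+1$ for the first bicluster. Let $\tilde x$ and $\tilde y$ be these vectors with their means subtracted. The mean of $y$ is at most $1-2\alpha$ in absolute value. We have
$$(A\tilde y)_i=\frac{2|\mathcal S_1||\mathcal S_2|}{n}\big(\bar a(i,\mathcal S_1)-\bar a(i,\mathcal S_2)\big),$$
and the factor in front is at most $n/2$. The analogous identity holds for columns. Therefore $mnV\ge W/(2d^{2\delta})$, where
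$$W=\sum_i\big(|(B\tilde y)_i|-x_i(B\tilde y)_i\big)+\sum_j\big(|(B^{\top}\tilde x)_j|-y_j(B^{\top}\tilde x)_j\big).$$
All terms of $W$ are nonnegative. It suffices to show that $W=\Omega(m\,d^{1/2-\delta})$.

Let $4dz_j$ be the sum of $y$ over the block of $\ell_j$ minus its sum over the block of $-\ell_j$. This is an even integer, and $z\in[-1,1]^M$. Let $4dp$ be the sum of all column vectors weighted by $\tilde y$, and let $\sigma$ be the part of this sum that comes from the seed. Then
$$4dp=4d\,Lz+\sigma,\qquad4d\,Lz\in32\mathbb Z^d,\qquad\|\sigma\|_\infty\le16 .$$
So every coordinate of $4dp$ is at least as large in absolute value as that of $\sigma$. With (15) and Proposition 2(a), this gives
$$4d|p|\ge c_1\sqrt d,\qquad|p-Lz|\le\tfrac12,\qquad|p|\le2d^{1/2+\delta}. \tag{16}$$

Put $e=p/|p|$ and $\eta=1/(10\max\{1,|p|\})$, so that $\eta\ge\eta_0$. Let $\chi_i$ be half the difference between the averages of $x$ on the rows of $g_i$ and on the rows of $-g_i$. There are three cases.

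*Case 1: (14) fails.* The Gaussian rows contribute to $W$ exactly $4dm_0|p|$ times the left side of (14), and hence at least $4dm_0|p|\eta^2$. By (16), this is at least $c_1m_0\sqrt d/100$ if $|p|\le1$, and at least $m_0d^{1/2-\delta}/50$ otherwise.

*Case 2: $|z_1|>0.9$.* Every uniform row has $(B\tilde y)_i=4d\omega z_1$. Each feature cluster contains at least $\alpha m-m_0\ge\alpha m/2$ uniform rows. In one of the two clusters, each such row contributes $8d\omega|z_1|$. So $W\ge3\alpha md\omega=\Omega(md^{1/2-\delta})$.

*Case 3: (14) holds and $|z_1|\le0.9$.* Put $u=|p|\hat g/\theta$. By Lemma 5,
$$|u-p|\le\frac{2\eta|p|}\theta\le\tfrac12\min\{1,|p|\}.$$
Hence $|u-Lz|\le1$ and $|u|\ge|p|/2$. Proposition 2(b) and (16) give
$$\operatorname{Reg}(\hat g,z)=\frac\theta{|p|}\operatorname{Reg}(u,z)\ge\theta\min\Big\{\frac1{|p|},\frac12\Big\}\ge\tfrac13\,d^{-1/2-\delta}.$$

The vectors of the Gaussian rows sum to zero, so their sum weighted by $\tilde x$ is $m_0\hat g$. Without the uniform rows, the columns in the blocks would therefore contribute exactly $4dm_0\operatorname{Reg}(\hat g,z)$ to $W$. The uniform rows change $(B^{\top}\tilde x)_j$ in only $4d$ columns, and by at most $2\omega m$ in each. Each term of $W$ is 2-Lipschitz in this quantity. Thus
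$$W\ge4d\big(m_0\operatorname{Reg}(\hat g,z)-4\omega m\big)\ge4\alpha\Big(\frac1{12}-\frac1{25}\Big)m\,d^{1/2-\delta}.\qquad\blacksquare$$

**Proof of Theorem 3.** The $d$ unit coordinate vectors form a $2\alpha$-unsplittable seed. Given $n$, use Proposition 2 to choose $d\le n^{1/(2+4\delta)}$ within a constant factor of this bound. Since $(1/2-3\delta)/(2+4\delta)\ge1/4-2\delta$, Proposition 3 gives a matrix $A\in[0,1]^{m\times n}$ with $V(A,\mathcal B)=\Omega(n^{-3/4-2\delta})$ for all $\alpha$-balanced $\mathcal B$ with two biclusters. As $\delta$ can be taken arbitrarily small, the theorem follows. ■

## 6 Computational Complexity

By Theorem 1, the algorithm that always answers "0" estimates $\Delta_\alpha(A)$ for $n\times n$ matrices with additive error $O(n^{5/4})$. We show that efficient algorithms cannot improve on this exponent.

**Theorem 4** *Fix $\alpha\in(0,1/2)$ and $\delta>0$. Unless $NP\subseteq BPP$, no polynomial-time algorithm distinguishes the rational matrices $A\in[0,1]^{n\times n}$ with $\Delta_\alpha(A)=0$ from those with $\Delta_\alpha(A)\ge n^{5/4-\delta}$.*

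**Proof.** We reduce from the gap version of **2–2 Set Splitting**. It is $NP$-hard for suitable constants $B_0$ and $\phi>0$ (see [6], and [3, 16] for bounded occurrences).

**Instance**: A family of $N$ four-element sets of variables, each variable lying in at least one and at most $B_0$ of the sets.
**Question**: Is there a $\pm1$ assignment under which every set sums to zero, or does every assignment leave at least $\phi N$ sets with a nonzero sum?

There are at most $4N$ variables. Use Proposition 2 to choose $d\ge5N$ with $d=O(N)$. Give each variable and each set its own coordinate of $\mathbb R^d$. For a variable $a$, let $e_a$ be the unit vector of its coordinate, and let $I_a$ be the indicator vector of the sets containing it. The vectors $e_a+I_a$ and $e_a-I_a$ form a seed.

Build $A$ as in Section 5.5, with $m=n=2\lceil d^{2+4\delta}\rceil$ and with the $g_i$ rounded to rationals as Lemma 5 permits. This takes randomized polynomial time. With probability $1-o(1)$, the entries lie in $[0,1]$ and the conclusion of Lemma 5 holds.

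Suppose that an assignment $(y_a)$ makes every set sum to zero. Give the two seed columns of $a$ the signs $y_a$ and $-y_a$. Split every block evenly, and split the zero columns evenly. For half of the indices $i$, put the rows of both $g_i$ and $-g_i$ into $\mathcal F_1$, and put the other Gaussian rows into $\mathcal F_2$. Split the uniform rows evenly. This biclustering is equitable, and $B\tilde y=0$ and $B^{\top}\tilde x=0$. So $V=0$, and $\Delta_\alpha(A)=0$ by Lemma 1.

Suppose instead that every assignment leaves at least $\phi N$ sets with a nonzero sum. Let $y_a$ and $y'_a$ be any signs for the two seed vectors of $a$, and let $|\tau|\le1-2\alpha$. In the sum in (15), the coordinate of $a$ is $y_a+y'_a-2\tau$. The coordinate of a set is the sum of $y_a-y'_a$ over its members.

Consider a set on which $\sum y_a\ne0$. If $y'_a=-y_a$ for all its members, then its coordinate has absolute value at least 4. Otherwise it has a member whose coordinate has absolute value at least $4\alpha$. Hence at least $\phi N/B_0$ coordinates have absolute value at least $4\alpha$. The seed is therefore $c_1$-unsplittable for a constant $c_1>0$.

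By Proposition 3 and Lemma 1, $\Delta_\alpha(A)=\Omega(n\,d^{1/2-3\delta})=\Omega(n^{5/4-2\delta})$. Running the construction with a smaller value of $\delta$ completes the proof. ■

## 7 Concluding Remarks

We have determined the exponent of the worst-case distance from a bounded data matrix to a checkerboard with two balanced biclusters. The exponent arises from two competing costs. A $D$-dimensional family of runs of the alternating heuristic yields a soft solution of cost $O(mn/D^{3/2})$, and rounding that solution costs $O(m\sqrt D)$. The two are equal at $D=\sqrt n$. The matrices of Section 5, whose rank is at most $\sqrt n$, show that no other method achieves a better exponent.

Several questions remain open. Theorem 2 is an existence result, and we do not know how to find its biclustering in polynomial time. We do not know whether it holds when $r$ is not a prime power, or whether it is sharp for $r\ge3$. It would also be of interest to remove the factor $n^{o(1)}$ from Theorem 1, and to decide whether 0–1 matrices have the same exponent.

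## References

[1] B. Bollobás, A.D. Scott, Problems and results on judicious partitions, *Random Structures & Algorithms*, 21 (2002), pp. 414–430.

[2] S. Busygin, O.A. Prokopyev, P.M. Pardalos, Feature selection for consistent biclustering via fractional 0–1 programming, *Journal of Combinatorial Optimization*, 10 (2005), pp. 7–21.

[3] M. Charikar, A. Newman, A. Nikolov, Tight hardness results for minimizing discrepancy, *Proceedings of the 22nd ACM–SIAM Symposium on Discrete Algorithms* (2011), pp. 1607–1614.

[4] A. Ferber, M. Kwan, B. Narayanan, A. Sah, M. Sawhney, Friendly bisections of random graphs, arXiv:2105.13337.

[5] T. Figiel, J. Lindenstrauss, V.D. Milman, The dimension of almost spherical sections of convex bodies, *Acta Mathematica*, 139 (1977), pp. 53–94.

[6] V. Guruswami, Inapproximability results for set splitting and satisfiability problems with no mixed clauses, *Algorithmica*, 38 (2004), pp. 451–469.

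[7] Y. Ji, J. Ma, J. Yan, X. Yu, On problems about judicious bipartitions of graphs, arXiv:1701.07162.

[8] O.E. Kundakcioglu, P.M. Pardalos, The complexity of feature selection for consistent biclustering, in *Clustering Challenges in Biological Networks*, World Scientific, 2009.

[9] L. Li, E. Micha, A. Nikolov, N. Shah, Partitioning friends fairly, *Proceedings of the 37th AAAI Conference on Artificial Intelligence* (2023).

[10] J. Ma, H. Wu, Bisections of graphs under degree constraints, *Advances in Combinatorics* (2026), arXiv:2504.15096.

[11] F.C. Marques, A. Neves, Existence of infinitely many minimal hypersurfaces in positive Ricci curvature, *Inventiones Mathematicae*, 209 (2017), pp. 577–616.

[12] D. Minzer, A. Sah, M. Sawhney, On perfectly friendly bisections of random graphs, arXiv:2305.03543.

[13] M. Özaydin, Equivariant maps for the symmetric group, preprint, University of Wisconsin–Madison, 1987.

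[14] Y. Plan, R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach, *IEEE Transactions on Information Theory*, 59 (2013), pp. 482–494.

[15] J. Spencer, Six standard deviations suffice, *Transactions of the American Mathematical Society*, 289 (1985), pp. 679–706.

[16] D.A. Spielman, P. Zhang, Hardness results for Weaver's discrepancy problem, *Proceedings of APPROX/RANDOM* (2022).

[17] A. Trapp, O.A. Prokopyev, S. Busygin, Finding checkerboard patterns via fractional 0–1 programming, *Journal of Combinatorial Optimization*, 20 (2010), pp. 1–26.

[18] A.Yu. Volovikov, On a topological generalization of the Tverberg theorem, *Mathematical Notes*, 59 (1996), pp. 324–326.
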